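\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{ther}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ta}{\widetilde{\mathcal A}}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}{\widetilde}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}{\mathbf 1_+}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\title{Short proofs of scaling laws in the linearized\\ gradient descent training of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Velikanov and Yarotsky proved that power laws for the eigenvalues of a linearized network and for the coefficient tails of its initial error imply a loss asymptotic $L(t)\sim Ct^{-\xi}$ with explicit $C$ and $\xi$. We prove their theorem in full generality by one change of variable and dominated convergence. They also computed $C$ and $\xi$, without error estimates, for discontinuous and for Gaussian targets. We prove these two formulas directly, for rapidly decaying data densities and for kernels that have a diagonal singularity of degree $\alpha$ and can represent smooth bump functions with a Sobolev bound on the weights. The Gaussian formula needs the degree $\beta$ of the covariance singularity to be less than $d+\alpha$, where $d$ is the input dimension, and it can fail otherwise. For the shallow ReLU tangent kernel we obtain $\xi=\frac1{d+1}$ for targets with a jump across a smooth surface, and $\xi=\frac3{d+1}$ for targets drawn from the network's Gaussian process when $d\ge3$.
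\end{abstract}

\section{Introduction}

Convergence results for gradient descent are usually inequalities. For wide networks one can hope for more, since their training is approximately linear, and a linear evolution may have an exactly computable long-time behavior. Velikanov and Yarotsky \cite{VY} found this behavior to be a power law,
\begin{equation}\label{eq:law}
L(t)\sim Ct^{-\xi}.
\end{equation}
The one theorem of their paper deduces \eqref{eq:law} from power laws for the spectral data of the problem. Their proof cuts the spectral sum at a time-dependent index, compares the tail with an integral, and removes two families of error terms, one of them by summation by parts.

Our first purpose is to give a simpler proof of this theorem (Theorem~\ref{th:main}), with no additional hypothesis. If the squared coefficients of the initial error are laid end to end on a line, the spectral sum is \emph{equal} to an integral along this line. After rescaling, that integral converges to the Gamma integral. The whole proof is one paragraph and uses no other result of this paper.

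Our second purpose concerns the two explicit instances of \eqref{eq:law} in \cite{VY}, for discontinuous and for Gaussian targets. They do not follow from the theorem alone, and are obtained there by a formal computation with the short-time Fourier transform. In Theorem~\ref{th:scen} we prove both, with the same constants, using no eigenvalue asymptotics, Tauberian theorems or pseudodifferential calculus. This requires precise assumptions on the kernel and the data (Section~\ref{sec:assump}). Two restrictions are absent from \cite{VY}: the model must be able to represent smooth bump functions, and the predicted Gaussian exponent must satisfy $\xi<1$. We show that the formulas can fail if either is dropped. We check the assumptions for the shallow ReLU network, the main setting of \cite{VY}. For the Gaussian process of that network, our result covers $d\ge3$ but not $d=1,2$.

\section{Related work}\label{sec:related}

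Theorem~\ref{th:main} is Theorem~1 of \cite{VY}. It is an Abelian statement of Karamata type \cite[Section XIII.5]{Feller}, and the shortest earlier proof we know is the textbook one, which has three steps:
\begin{enumerate}
\item invert the eigenvalue law to get the counting function, and from it the asymptotic of $\sum_{\lambda_n\le\lambda}|c_n|^2$;
\item integrate by parts to express the loss through this distribution function;
\item rescale and apply dominated convergence.
\end{enumerate}
We integrate along the other axis, which eliminates steps 1 and 2 and makes the ordering of the eigenvalues irrelevant. The device is the familiar quantile representation of a measure. Since the textbook route is already short, the saving over it is naturally smaller than the saving over \cite{VY}. Later work on related sums uses rescaled spectral measures and generating functions \cite{VKY}, Karamata's Tauberian argument \cite{VY2}, or $z$-transforms with Tauberian theorems \cite{Bach}.

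Eigenvalue asymptotics for kernels with a diagonal singularity are due to Birman and Solomyak \cite{BS}, and the decay rate for ReLU kernels with general densities is proved in \cite{Li}. These results do not describe the coefficients of a target. For the Laplacian, the coefficients of a singular function or measure are the subject of Kuznecov formulas \cite{Zelditch,HuXi}. We know of no earlier proof of Theorem~\ref{th:scen}.

The formulas in that theorem, and the idea that localized waves act as approximate eigenvectors, belong to \cite{VY}. Our tools are classical: non-stationary phase \cite[Section 7.7]{Hormander}, Trotter's passage from generators to semigroups through resolvents \cite{Trotter}, and Radon inversion for shallow networks \cite{Ongie,Mao}. We prove the versions we use.

\section{Long-time evolution of the loss}\label{sec:loss}

Let $\mu$ be the data density on $\R^d$ and $\Theta$ the neural tangent kernel (NTK). Let $g$ be the initial error of the network multiplied by $\mu^{1/2}$. Under linearized gradient flow the quadratic loss is
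\[
L(t)=\tfrac12\|g_t\|^2,\qquad g_t=e^{-t\ta}g,
\]
where $\|\cdot\|$ is the $L^2$ norm and $\ta\ge0$ is the integral operator with kernel $\mu^{1/2}(x)\Theta(x,x')\mu^{1/2}(x')$. If $g$ has coefficients $c_n$ in an orthonormal system of eigenvectors with eigenvalues $\lambda_n$, then
\begin{equation}\label{eq:sum}
L(t)=\frac12\sum_{n\ge0}e^{-2\lambda_nt}|c_n|^2 .
\end{equation}
Write $s_n=\sum_{k\ge n}|c_k|^2$.

\begin{ther}\label{th:main}
Suppose that $\lambda_n>0$, $\lambda_n\sim\Lambda n^{-\nu}$ and $s_n\sim Kn^{-\kappa}$, where $\Lambda,K,\nu,\kappa>0$. Then the sum \eqref{eq:sum} satisfies
\[
L(t)\sim\frac K2\,\Gamma\Big(\frac\kappa\nu+1\Big)(2\Lambda t)^{-\kappa/\nu},\qquad t\to\infty .
\]
\end{ther}

In \cite{VY} the eigenvalues are sorted in decreasing order, so their positivity is automatic. The proof is in Section~\ref{sm:main} of the supplementary material (SM). Its idea is that $2L(t)=\int_0^{s_0}e^{-2t\ell(u)}du$, where $\ell=\lambda_n$ on $(s_{n+1},s_n]$, and that the two hypotheses merge into the single relation $\ell(u)\sim\Lambda(u/K)^{\nu/\kappa}$ as $u\to0$.

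Sections~\ref{sec:background} and~\ref{sec:wide} treat concrete kernels and targets, and Section~\ref{sec:ext} discusses the scope of the results.

\section{Background}\label{sec:background}

We write $\jb{x}=(1+|x|^2)^{1/2}$ and $e_k(x)=e^{ik\cdot x}$. The symbol $\step$ denotes the Heaviside function, $H^p$ the Sobolev space, and $\lesssim$ an inequality up to a constant factor. We fix a smooth cutoff $\chi$ supported in $|x|<1$ and equal to $1$ for $|x|\le\frac12$.

\subsection{The infinitely wide ReLU network}

Let $\sigma_w,\sigma_b>0$ be the weight and bias scales. Put $\tilde x=(\sigma_wx,\sigma_b)$, $r=|\tilde x|$, $r'=|\tilde x'|$, and let $\varphi$ be the angle between $\tilde x$ and $\tilde x'$. The output covariance and the NTK of a shallow ReLU network are \cite{ChoSaul,Jacot,VY}
\begin{equation}\label{eq:relu}
\Sigma=\frac{\sigma_w^2}{2\pi}rr'\big(\sin\varphi+(\pi-\varphi)\cos\varphi\big),\qquad
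\Theta=\Sigma+\sigma_w^2\,(\tilde x\cdot\tilde x')\,\frac{\pi-\varphi}{2\pi}.
\end{equation}

\subsection{Kernels with a diagonal singularity}

Call a smooth function \emph{tempered} if it and each of its derivatives are polynomially bounded. We say that a kernel $G$ \emph{has singularity $\theta$ of degree $\alpha>0$} if $G(x,x+z)$ is the sum of a tempered function and a function $G_0(x,z)$ that vanishes for $z=0$ and for $|z|\ge1$, is smooth for $z\ne0$, and satisfies
\begin{equation}\label{eq:sing}
|\partial_x^\gamma\partial_z^\delta G_0(x,z)|\le P_{\gamma\delta}(x)\,|z|^{\alpha-|\delta|},
\qquad h^{-\alpha}G_0(x,hz)\xrightarrow[h\to0]{}\theta_x(z).
\end{equation}
Here the $P_{\gamma\delta}$ are polynomials, and the convergence is locally uniform on $\{z\ne0\}$ together with all derivatives. This is our precise version of a homogeneous singularity plus smoother terms. The Fourier transform $\wt\theta_x(k)=\int\theta_x(z)e^{ik\cdot z}dz$ is taken in the sense of distributions. For $k\ne0$ it is a smooth function of $(x,k)$, homogeneous of degree $-d-\alpha$ in $k$ (see Eq.~\eqref{eq:ft}).

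\section{Asymptotic analysis of singular kernels}\label{sec:wide}

\subsection{Assumptions on the NTK operator}\label{sec:assump}

\begin{itemize}
\item[(A1)] The density $\mu$ is bounded and decays faster than any power of $|x|$. The set $U=\{\mu>0\}$ is open, and $\mu$ is smooth on $U$.
\item[(A2)] $\Theta(x,x')=\langle\psi(x),\psi(x')\rangle$ for a feature map $\psi$ into a real Hilbert space, and $\Theta$ has a singularity $\theta$ of degree $\alpha$ with $\wt\theta_x(k)>0$ for $k\neq0$. We put $m=d+\alpha$.
\item[(A3)] For some $N$ and all $R\ge1$, every real $u\in C_c^\infty(\{|x|<R\})$ equals $\langle W,\psi(\cdot)\rangle$ for a weight vector with $\|W\|\lesssim R^N\|u\|_{H^{m/2}}$.
\end{itemize}
Assumption (A1) allows Gaussian mixtures, smooth compactly supported densities and the uniform density on a cube. We regard $\ta$ as an operator on $L^2(U)$.

\begin{prop}\label{pr:relu}
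In every dimension, the NTK in \eqref{eq:relu} satisfies (A2) and (A3) with $\alpha=1$, and the covariance in \eqref{eq:relu} has a singularity of degree $3$.
\end{prop}
The proof is in Section~\ref{sm:relu} (SM).

\subsection{The loss in two scenarios}

\paragraph{Scenario 1: a jump.} Here $g=\mu^{1/2}f\,\mathbf 1_\Omega$, where $\Omega$ is a bounded open set with smooth boundary $\partial\Omega\subset U$, and $f$ is real and smooth on $\overline\Omega$. The squared jump of $g$ is thus $\mu f^2$.

\paragraph{Scenario 2: a Gaussian process.} Here $g=\mu^{1/2}f$, where $f$ is a real centered Gaussian process whose covariance $\Sigma$ has a singularity $\zeta$ of degree $\beta$. The singularity of the covariance of $g$, which is the one used in \cite{VY}, is thus $\mu\zeta$.

\begin{ther}\label{th:scen}
Assume (A1)--(A3), and let $t\to\infty$.
\begin{itemize}
\item[(a)] In Scenario 1, with $n$ the unit normal to $\partial\Omega$,
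\begin{equation}\label{eq:jump}
t^{1/m}L(t)\to\frac{\Gamma(\frac1m+1)}{2\pi}\int_{\partial\Omega}\mu(x)f(x)^2\big(2\mu(x)\wt\theta_x(n)\big)^{-1/m}dS .
\end{equation}
\item[(b)] In Scenario 2, if $\beta<m$, then
\begin{equation}\label{eq:gauss}
t^{\beta/m}L(t)\to\frac{\Gamma(\frac\beta m+1)}{2(2\pi)^d\beta}\int_U\int_{|n|=1}\mu(x)\wt\zeta_x(n)\big(2\mu(x)\wt\theta_x(n)\big)^{-\beta/m}dS\,dx
\end{equation}
in mean square, and the limit is finite.
\end{itemize}
\end{ther}

By Proposition~\ref{pr:relu}, for the shallow ReLU network part (a) gives $\xi=\frac1{d+1}$ for all $d$. Part (b) gives $\xi=\frac3{d+1}$ for the network's own Gaussian process when $d\ge3$.

The full proof is in Section~\ref{sm:scen} (SM). It works at the length scale $h=t^{-1/m}$. On a wave of frequency $k/h$ the operator $t\ta$ acts, in the limit, as multiplication by $\mu(x)\wt\theta_x(k)$. A resolvent argument transfers this to $e^{-t\ta}$. Both kinds of targets are superpositions of waves. Those of frequency much higher than $1/h$ carry little energy, and those of frequency much lower than $1/h$ have already been learned, by (A3).

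\section{Extensions and limitations}\label{sec:ext}

\subsection{Discrete time}
Gradient descent with a step $\eta$ such that $0<\eta\lambda_n<1$ for all $n$ has the loss \eqref{eq:sum} with $\lambda_n$ replaced by $-\log(1-\eta\lambda_n)\sim\eta\lambda_n$. Theorem~\ref{th:main} therefore applies with $\eta\Lambda$ in place of $\Lambda$.

\subsection{The restrictions in Theorem~\ref{th:scen}}
\begin{prop}\label{pr:sharp}
(a) Assumptions (A1) and (A2) alone do not imply $L(t)\to0$ in Scenario~1.
(b) If $\beta\ge m$ in Scenario 2, then $t^{\beta/m}\,\mathbb EL(t)$ can be unbounded although (A1)--(A3) hold and the right side of \eqref{eq:gauss} is finite.
\end{prop}
The examples are in Section~\ref{sm:sharp} (SM). They do not decide whether \eqref{eq:gauss} holds for the particular process \eqref{eq:relu} in the borderline dimension $d=2$, which is tested numerically in \cite{VY}. We also have not checked (A2) and (A3) for the deep, mean field and non-ReLU networks discussed there. None of these restrictions concerns Theorem~\ref{th:main}.

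\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary material}\end{center}

\section{The loss asymptotic from the spectral power laws}\label{sm:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\xi=\kappa/\nu$. The $s_n$ are positive and decrease to $0$, so the intervals $(s_{n+1},s_n]$, of lengths $|c_n|^2$, partition $(0,s_0]$. On the $n$th interval define $R(u)=\lambda_nu^{-1/\xi}$. There $R$ lies between $\lambda_ns_n^{-1/\xi}$ and $\lambda_ns_{n+1}^{-1/\xi}$, two positive sequences with the common limit $R_0=\Lambda K^{-1/\xi}$. Hence $\inf R>0$, and $R(u)\to R_0$ as $u\to0$. Substituting $u=t^{-\xi}v$, we get
\[
2t^\xi L(t)=t^\xi\int_0^{s_0}e^{-2tu^{1/\xi}R(u)}du
=\int_0^{t^\xi s_0}e^{-2v^{1/\xi}R(t^{-\xi}v)}dv
\;\longrightarrow\;\int_0^\infty e^{-2R_0v^{1/\xi}}dv=\frac{K\,\Gamma(\xi+1)}{(2\Lambda)^\xi}
\]
by dominated convergence, with the majorant $e^{-2v^{1/\xi}\inf R}$.
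\end{proof}

\section{The loss asymptotic for discontinuous and Gaussian targets}\label{sm:scen}

This section proves Theorem~\ref{th:scen}. Throughout, $t=h^{-m}$ with $0<h\le1$, and limits are taken as $h\to0$ unless stated otherwise. The substitution $v=\tau^{-\beta}$ in the Gamma integral above gives
\begin{equation}\label{eq:gamma}
\int_0^\infty\tau^{-1-\beta}e^{-c\tau^{-m}}d\tau=\tfrac1\beta\,\Gamma\big(\tfrac\beta m+1\big)c^{-\beta/m}\qquad(c,\beta>0).
\end{equation}

\subsection{General tools}

\paragraph{Smooth functions are learned quickly.} We have $\ta=TT^*$, where $TW=\mu^{1/2}\langle W,\psi(\cdot)\rangle$. Thus $\|e^{-t\ta}T\|^2\le\sup_{\lambda\ge0}\lambda e^{-2t\lambda}\le h^m$. By (A3), applied to real and imaginary parts,
\begin{equation}\label{eq:smooth}
\|e^{-t\ta}\mu^{1/2}u\|\lesssim h^{m/2}R^N\|u\|_{H^{m/2}},\qquad u\in C_c^\infty(\{|x|<R\}),\quad R\ge1.
\end{equation}

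\begin{lem}[action on a wave]\label{lm:wave}
Let $G$ have singularity $\theta$ of degree $\alpha$, and let $M$ be large enough, depending on $G$. Let $b$ be smooth, with $b$ and each of its derivatives $O(\jb x^{-M})$. Let $\rho$ be real and smooth, with bounded derivatives of every positive order and $|\nabla\rho|\ge c>0$ on $\supp b$. Then
\[
I_h(x)=h^{-d-\alpha}\int G(x,x')\,b(x')\,e^{i(\rho(x')-\rho(x))/h}dx'
\]
is bounded by a polynomial in $x$ independent of $h$, and tends locally uniformly to $b(x)\wt\theta_x(\nabla\rho(x))$, read as $0$ where $b=0$. Both conclusions are uniform over smooth families $(b,\rho)$, with a compact parameter set, that satisfy the hypotheses uniformly.
\end{lem}

\begin{proof}
Take a smooth vector field $v$, bounded with all its derivatives, equal to $i\nabla\rho/|\nabla\rho|^2$ on $\supp b$. For decaying $u$ supported in $\supp b$, integration by parts gives $\int ue^{i\rho/h}=h\int\operatorname{div}(vu)e^{i\rho/h}$. Fix an integer $p>d+\alpha$. After $p$ such integrations, which are legitimate for large $M$, the tempered part of $G$ contributes at most $h^{p-d-\alpha}$ times a polynomial in $x$.

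In the part coming from $G_0$ substitute $x'=x+hz$, and put
\[
u_h(z)=h^{-\alpha}G_0(x,hz)b(x+hz),\qquad D_hu=\operatorname{div}_z\big(v(x+hz)u\big).
\]
Integrating by parts away from $z=0$, we write this part as
\[
\int\big[\chi u_h+D_h^p\big((1-\chi)u_h\big)\big]e^{i(\rho(x+hz)-\rho(x))/h}dz .
\]
On $\supp u_h$ we have $h\le1/|z|$. So every $z$-derivative gains a factor $1/|z|$, whether it falls on $G_0$, $b$ or $v$. The integrand is therefore bounded by a polynomial in $x$ times the integrable function $\jb z^{\alpha-p}$, which proves the bound. By dominated convergence the integral tends to $b(x)$ times
\begin{equation}\label{eq:ft}
\int\Big[\chi\theta_x+\Big(\frac{ik\cdot\nabla}{|k|^2}\Big)^p\big((1-\chi)\theta_x\big)\Big]e^{ik\cdot z}dz=\wt\theta_x(k),\qquad k=\nabla\rho(x).
\end{equation}
The last equality is the rule for the Fourier transform of a derivative. The same limit holds if $x$ and the parameter vary with $h$ and converge, which gives the uniformity.
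\end{proof}

\begin{lem}[passage to the evolution]\label{lm:exp}
Let $a\ge0$ be smooth on an open set $X$ of a Euclidean space, and let $\omega$ be a locally finite measure on $X$. Suppose that linear maps $J_h:C_c^\infty(X)\to L^2(U)$ satisfy
\begin{equation}\label{eq:J}
\|J_hb\|\to\|b\|_{L^2(\omega)},\qquad\|t\ta J_hb-J_h(ab)\|\to0
\end{equation}
for every $b$. Then $\|e^{-t\ta}J_hb-J_h(e^{-a}b)\|\to0$ for every $b$.
\end{lem}

\begin{proof}
Apply the second relation to $b/(1+a)$ and multiply by the contraction $(1+t\ta)^{-1}$. This gives $\|F(t\ta)J_hb-J_h(F(a)b)\|\to0$ for $F(\lambda)=(1+\lambda)^{-1}$, and by iteration for every polynomial $F$ in $(1+\lambda)^{-1}$. By the Weierstrass theorem, such an $F$ approximates $e^{-\lambda}$ within any $\varepsilon>0$ on $[0,\infty)$. The upper limit of the norm in question is then at most $2\varepsilon\|b\|_{L^2(\omega)}$.
\end{proof}

\subsection{Scenario 1: a jump}

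Extend $f$ to a function in $C_c^\infty(\R^d)$. Choose a smooth $\rho$ that is positive in $\Omega$, negative outside $\overline\Omega$, constant near infinity, and equal to the signed distance near $\partial\Omega$. Let $V=\{|\rho|<c\}$ be a tubular neighborhood of $\partial\Omega$, so thin that $\overline V\subset U$ and $\rho$ is the signed distance on it.

\paragraph{Boundary waves.} On $X=V\times(\R\setminus\{0\})$ put
\[
a(x,\tau)=\mu(x)\wt\theta_x(\tau\nabla\rho(x)),\qquad J_hb(x)=(2\pi h)^{-1/2}\int b(x,\tau)e^{i\tau\rho(x)/h}d\tau .
\]
We verify \eqref{eq:J} for $\omega=dS\,d\tau$ on $\partial\Omega\times(\R\setminus\{0\})$. In the coordinates $x=y+hs\nabla\rho(y)$, $y\in\partial\Omega$, the function $h^{1/2}J_hb$ decays rapidly in $s$, uniformly in $h$. Dominated convergence and Plancherel's identity in $s$ give the first relation.

For the second, let $I_h(x,\tau)$ be the integral of Lemma~\ref{lm:wave} with kernel $\Theta$, amplitude $\mu^{1/2}b(\cdot,\tau)$ and phase $\tau\rho$. Let $E_h$ be $I_h$ minus its limit. Then
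\[
t\ta J_hb-J_h(ab)=\mu^{1/2}J_hE_h,
\]
where $J_hE_h$ is defined by the same formula for all $x$. The function $E_h$ vanishes for $\tau$ outside a fixed compact set, and tends to $0$ uniformly for $x\in V$. So for each fixed $B$, the layer $|\rho|\le Bh$, of volume $O(Bh)$, contributes $o(1)$ to $\|\mu^{1/2}J_hE_h\|^2$.

Next, $\partial_\tau E_h$ is bounded by a polynomial in $x$, again by Lemma~\ref{lm:wave}. Indeed, differentiating the phase costs a factor $1/h$ but produces the kernel $\Theta(x,x')(\rho(x')-\rho(x))$, whose singularity has degree $\alpha+1$. One integration by parts in $\tau$ now bounds $|J_hE_h|$ by a polynomial times $h^{1/2}/|\rho|$. The region $|\rho|>Bh$ therefore contributes $O(1/B+h)$. Letting $B\to\infty$ proves \eqref{eq:J}, and Lemma~\ref{lm:exp} yields
\begin{equation}\label{eq:layer}
\|e^{-t\ta}J_hb\|^2\to\int_{\partial\Omega}\int_\R e^{-2a}|b|^2d\tau\,dS .
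\end{equation}

\paragraph{Splitting the step.} Take an even $\eta\in C_c^\infty(\R)$ with $0\le\eta\le1$ and $\eta=1$ near $0$. Let $\Phi$ be the smoothed step with $\Phi(-\infty)=0$ and $\Phi'(s)=\frac1{2\pi}\int\eta(\tau)e^{i\tau s}d\tau$. For fixed $\varepsilon\in(0,1)$ and $h<\varepsilon$, write $g=g_{\rm high}+g_{\rm mid}+g_{\rm low}$ according to
\[
\mathbf 1_\Omega=(\step-\Phi)\Big(\frac{\rho}{\varepsilon h}\Big)+\Big[\Phi\Big(\frac\rho{\varepsilon h}\Big)-\Phi\Big(\frac{\varepsilon\rho}h\Big)\Big]+\Phi\Big(\frac{\varepsilon\rho}h\Big).
\]
Note that $\int_{\supp f}\jb{\rho/\delta}^{-2}dx\lesssim\delta$ for $\delta\le1$. Since $\step-\Phi$ is bounded and decays rapidly, this gives $\|g_{\rm high}\|\lesssim h^{1/2}\varepsilon^{1/2}$.

For the Schwartz function $\Psi(s)=\Phi(s)-\Phi(s/2)$ the same estimate gives $\|f\Psi(\rho/\delta)\|_{H^p}\lesssim\delta^{1/2-p}$ for integers $p\ge0$. H\"older's inequality on the Fourier side extends this to real $p\ge0$. Now $\Phi(\rho/\delta)=\sum_{0\le j<l}\Psi(\rho/(2^j\delta))+\Phi(\rho/(2^l\delta))$, where we choose $2^l\delta\in[1,2)$. As $m>1$, summing a geometric series gives $\|f\Phi(\rho/\delta)\|_{H^{m/2}}\lesssim\delta^{(1-m)/2}$. With $\delta=h/\varepsilon$, Eq.~\eqref{eq:smooth} gives $\|e^{-t\ta}g_{\rm low}\|\lesssim h^{1/2}\varepsilon^{(m-1)/2}$.

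Finally, $\Phi(s/\varepsilon)-\Phi(\varepsilon s)$ is a Schwartz function with Fourier transform $(\eta(\varepsilon\tau)-\eta(\tau/\varepsilon))/(i\tau)$. Take $\chi_V\in C_c^\infty(V)$ equal to $1$ near $\partial\Omega$. Then, in $L^2$,
\[
h^{-1/2}g_{\rm mid}=J_hb_\varepsilon+o(1),\qquad
b_\varepsilon=\chi_V\mu^{1/2}f\,\frac{\eta(\varepsilon\tau)-\eta(\tau/\varepsilon)}{\sqrt{2\pi}\,i\tau}\in C_c^\infty(X).
\]
By \eqref{eq:layer}, all limit points of $h^{-1/2}\|g_t\|$ lie within $O(\varepsilon^{1/2}+\varepsilon^{(m-1)/2})$ of $\|e^{-a}b_\varepsilon\|_{L^2(\omega)}$. Let $\varepsilon\to0$. The numerator in $b_\varepsilon$ tends to $1$ and has modulus at most $1$, so dominated convergence gives
\[
h^{-1}\|g_t\|^2\to\frac1{2\pi}\int_{\partial\Omega}\mu f^2\int_\R\tau^{-2}e^{-2\mu\wt\theta_x(n)|\tau|^{-m}}d\tau\,dS .
\]
Here we used that $\wt\theta_x$ is even, being the real Fourier transform of a real function. Eq.~\eqref{eq:gamma} with $\beta=1$ turns this into \eqref{eq:jump}.\qed

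\subsection{Scenario 2: a Gaussian process}

\paragraph{Plane waves.} Fix $k\ne0$ and put $a_k(x)=\mu(x)\wt\theta_x(k)$. The isometries $J_hb=b\,e_{k/h}$ on $X=U$ satisfy \eqref{eq:J} with $a=a_k$, by Lemma~\ref{lm:wave} with $\rho=k\cdot x$, assumption (A1) and dominated convergence. Lemma~\ref{lm:exp} and the density of $C_c^\infty(U)$ give
\begin{equation}\label{eq:plane}
\|e^{-t\ta}(b\,e_{k/h})-e^{-a_k}b\,e_{k/h}\|\to0,\qquad b\in L^2(U).
\end{equation}
We also need a bound that is uniform in the frequency. Fix $0<s<m/2$. If $u$ is smooth and its derivatives of orders at most $m$ are bounded by a fixed polynomial, then
\begin{equation}\label{eq:low}
\|e^{-t\ta}(\mu^{1/2}u\,e_k)\|\lesssim\min(1,h\jb k)^s .
\end{equation}
This is clear when $y=h\jb k\ge1$. Otherwise split $u$ with the cutoff $\chi(x/R)$. By \eqref{eq:smooth} and $\lceil m/2\rceil\le m$, the inner part contributes $O(R^{N'}y^{m/2})$ for some $N'>0$. By (A1), the outer part contributes $O(R^{-j})$ for every $j$. Choosing $R^{N'}=y^{s-m/2}$ proves \eqref{eq:low}.

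\paragraph{Expanding the covariance.} Let $w(x)=\jb x^{-M}$ with $M$ large, and put
\[
\sigma(x,k)=\int\Sigma(x,x+z)\,w(x+z)\,e^{ik\cdot z}dz .
\]
Differentiating $\Sigma(x,x+z)$ in $x$ at fixed $z$ preserves the degree of the singularity. So Lemma~\ref{lm:wave} with linear phases shows that the $x$-derivatives of $\jb k^{d+\beta}\sigma$ of orders at most $m$ are bounded by a polynomial in $x$ independent of $k$. (For $|k|\le1$ this is immediate.) It also shows that $h^{-d-\beta}\sigma(x,k/h)\to w(x)\wt\zeta_x(k)$ for $k\ne0$.

By Fourier inversion, $\Sigma(x,x')=(2\pi)^{-d}\int\sigma(x,k)e_k(x)\,\overline{w^{-1}(x')e_k(x')}\,dk$. Replacing $k$ by $k/h$, we write the covariance operator $Q_t$ of $g_t$ as an integral of rank-one operators:
\begin{gather*}
h^{-\beta}Q_t=(2\pi)^{-d}\int p_k\,q_k^*\,dk,\\
p_k=e^{-t\ta}\big(\mu^{1/2}h^{-d-\beta}\sigma(\cdot,k/h)\,e_{k/h}\big),\qquad
q_k=e^{-t\ta}\big(\mu^{1/2}w^{-1}e_{k/h}\big).
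\end{gather*}
Since $\beta<m$, we can choose $s$ with $\beta<2s<\min(m,d+\beta)$. The function $D(y)=y^{-d-\beta}\min(1,y)^{2s}$ is then decreasing, and $D(|k|)$ is integrable on $\R^d$. By \eqref{eq:low},
\[
\|p_k\|\,\|q_k\|\lesssim D\big(h\jb{k/h}\big)\le D(|k|).
\]
For fixed $k\neq0$, Eq.~\eqref{eq:plane} gives, in $L^2$,
\[
p_k=e^{-a_k}\mu^{1/2}w\,\wt\zeta_x(k)\,e_{k/h}+o(1),\qquad q_k=e^{-a_k}\mu^{1/2}w^{-1}e_{k/h}+o(1).
\]
In particular $\langle q_k,p_{k'}\rangle\to0$ for $k\ne k'$, by the Riemann--Lebesgue lemma. As $g_t$ is Gaussian, $\|g_t\|^2$ has mean $\Tr Q_t$ and variance $2\Tr Q_t^2$. Dominated convergence now gives
\begin{align*}
h^{-\beta}\Tr Q_t&=(2\pi)^{-d}\int\langle q_k,p_k\rangle\,dk\to(2\pi)^{-d}\int_{\R^d}\int_U\mu(x)\wt\zeta_x(k)e^{-2a_k(x)}dx\,dk,\\
h^{-2\beta}\Tr Q_t^2&=(2\pi)^{-2d}\iint\langle q_k,p_{k'}\rangle\langle q_{k'},p_k\rangle\,dk\,dk'\to0,
\end{align*}
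and the first limit is finite. Testing the nonnegative kernel $\Sigma$ on $b\,e_{k/h}$ and using Lemma~\ref{lm:wave} shows that $\int|b|^2\wt\zeta_x(k)dx\ge0$ for all $b\in C_c^\infty$. Hence $\wt\zeta\ge0$, and we may integrate over $|k|$ first. Eq.~\eqref{eq:gamma} then gives \eqref{eq:gauss}.\qed

\section{The shallow ReLU network}\label{sm:relu}

This section proves Proposition~\ref{pr:relu}.

\paragraph{Singularities.} The function $\arccos^2u$ is analytic on $(-1,1]$, and its $j$th derivative is $O((1+u)^{-j})$. The function $\cos\varphi$ is tempered. The Cauchy--Schwarz inequality for $\tilde x$ and $(\sigma_wx',-\sigma_b)$ gives $1+\cos\varphi\ge2\sigma_b^2/(rr')$. So $\varphi^2$ is tempered. It vanishes to second order on the diagonal, and
\[
\varphi\ge\sin\varphi=\frac{|\tilde x\wedge\tilde x'|}{rr'}\ge\frac{\sigma_w\sigma_b|x-x'|}{rr'} .
\]
By the chain rule, for $j=1,3$ the function $\chi(z)\varphi^j(x,x+z)$ satisfies \eqref{eq:sing} with degree $j$ and limit $|B_xz|^j$, where $B_x$ is a positive definite matrix. The remainder $(1-\chi(z))\varphi^j$ is tempered.

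Up to polynomials, $\Theta$ and $\Sigma$ equal $\frac{\sigma_w^2}{2\pi}rr'$ times, respectively,
\[
\sin\varphi-2\varphi\cos\varphi=-\varphi\,(1+\dots),\qquad\sin\varphi-\varphi\cos\varphi=\tfrac13\varphi^3(1+\dots),
\]
where the brackets are entire functions of $\varphi^2$. Thus $\theta_x=-\frac{\sigma_w^2r^2}{2\pi}|B_xz|$ and $\zeta_x=\frac{\sigma_w^2r^2}{6\pi}|B_xz|^3$. Away from $0$, the Fourier transform of $|z|$ is a negative multiple of $|k|^{-d-1}$. So $\wt\theta_x>0$, and (A2) holds.

\paragraph{Assumption (A3).} The number $(\pi-\varphi)/(2\pi)$ is the probability that a standard Gaussian vector has positive scalar product with both $\tilde x$ and $\tilde x'$. By \eqref{eq:relu}, we may therefore take one block of the feature map to be $\sigma_w\sigma_b\step(n\cdot x-s)$. Here $n$ is uniform on the unit sphere, and $s$ is an independent rescaled Student variable with $d$ degrees of freedom, whose density is comparable to $\jb s^{-d-1}$.

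Fourier inversion in polar coordinates gives
\[
u(x)=\int F_n(n\cdot x)\,dn=\iint F_n'(s)\,\step(n\cdot x-s)\,ds\,dn,\qquad
F_n(s)=\frac1{2(2\pi)^d}\int_\R\hat u(\tau n)|\tau|^{d-1}e^{i\tau s}d\tau .
\]
We used that $F_n(-\infty)=0$ and that $F_n'$ is integrable, which follows from the next estimate. The derivatives of $\tau|\tau|^{d-1}$ of orders at most $d$ are $O(\jb\tau^d)$. Since $d+1\le2d$, Plancherel's identity gives
\[
\|W\|^2\lesssim\iint|F_n'(s)|^2(1+s^{2d})\,ds\,dn\lesssim\sum_{|\gamma|\le d}\iint\jb\tau^{2d}|\partial^\gamma\hat u(\tau n)|^2d\tau\,dn .
\]
The region $|\tau|\ge1$ contributes $\lesssim\sum_\gamma\|x^\gamma u\|^2_{H^{(d+1)/2}}$, and the region $|\tau|\le1$ contributes $\lesssim\sum_\gamma\|x^\gamma u\|_{L^1}^2$. For $u$ supported in $|x|<R$, both sums are $\lesssim R^{2N}\|u\|^2_{H^{(d+1)/2}}$ for some $N$.\qed

\section{Counterexamples}\label{sm:sharp}

This section proves Proposition~\ref{pr:sharp}. Let $\Theta$ be the NTK in \eqref{eq:relu}, and let $\mu=\pi^{-d/2}e^{-|x|^2}$.

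\paragraph{(a)} Take a nonzero $v\in C_c^\infty(\Omega)$ with $v\ge0$. The function $\Theta v=\int\Theta(\cdot,x')v(x')dx'$ is tempered, and $\langle v,\Theta v\rangle>0$ by (A3). So the kernel
\[
\Theta(x,x')-\frac{\Theta v(x)\,\Theta v(x')}{\langle v,\Theta v\rangle}
\]
has the same singularity as $\Theta$, and it is nonnegative definite by the Cauchy--Schwarz inequality. Its operator $\ta$ annihilates $\mu^{-1/2}v$, which is not orthogonal to $g=\mu^{1/2}\mathbf 1_\Omega$. Hence the loss does not tend to $0$.

\paragraph{(b)} Let $f_0$ be any process as in Scenario 2 with $\beta\ge m$, for instance the process \eqref{eq:relu} with $d\le2$. Put $f=\chi f_0+Z|x|^4$, where $Z$ is an independent standard normal variable. The singularity of the covariance of $f$ has compact support in $x$, so the right side of \eqref{eq:gauss} is finite. Also $\mathbb EL\ge L_1$, where $L_1$ is the loss for $g=\mu^{1/2}|x|^4$. It suffices to show that $tL_1(t)$ is unbounded.

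Suppose that $L_1(t)=O(1/t)$. We have $g_t=\mu^{1/2}(|x|^4-\langle W_t,\psi(x)\rangle)$ with $W_t=\int_0^tT^*g_s\,ds$. The spectral theorem and the inequality $(1-e^{-t\lambda})^2\le1-e^{-2t\lambda}$ give
\[
\|W_t\|^2\le4\int_0^tL_1(s)\,ds=O(\log t).
\]
Consider a unit ball centered at distance $\frac12\sqrt{\log t}$ from the origin. Since $\|\psi(x)\|=\sigma_wr$, on this ball $|\langle W_t,\psi\rangle|=O(\log t)$, whereas $|x|^4\gtrsim\log^2t$ and $\mu\ge t^{-1/2}$ for large $t$. Hence $L_1(t)\gtrsim t^{-1/2}$, a contradiction.\qed

\end{document}
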